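\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Simpler Analysis of Pareto Optimization under\\ Dynamic Partition Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantees that Do and Neumann proved for the POMC algorithm on submodular or monotone objectives under partition matroid constraints with changing thresholds. We give a short, self-contained proof in which the analysis of the random process refers to no optimal solution, no approximation ratio and no structural property of the objective. One waiting-time argument produces a sequence of sets, and each of their four theorems follows from it in a few deterministic lines. The run times and ratios are unchanged, and the population is shown to meet its guarantee for all future thresholds at once.
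\end{abstract}

\section{Introduction}

Coverage, cut and sensor placement problems all ask for a subset of high value under limited resources, and their objectives are often submodular. Greedy selection is the classical method for them \citep{NWF}. Its guarantee extends to objectives that are only approximately monotone \citep{KSG} or approximately submodular \citep{DK}. When the resources vary over time, it is useful to hold good solutions of many sizes, as Pareto optimization does.

\citet{FN} showed that the evolutionary algorithm GSEMO reaches the greedy ratio under a cardinality constraint, by waiting for mutations that perform greedy steps. \citet{POMC} treated general cost constraints, calling the algorithm POMC, and \citet{Qian} treated further classes of objectives. Changing budgets were studied by \citet{Roo} and, for monotone submodular multitask problems, by \citet{WN}. For partition matroids, \citet{DN20} analyzed fixed thresholds and \citet{DN21} analyzed changing ones. The main theorem of the latter paper says that POMC efficiently finds, for each size up to the smallest threshold, a solution that approximates both the current optimum and the optimum after a change. Its proof imports a lemma on greedy gains and carries an invariant through the run, with two optima and an error term that changes at every size.

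In this work, we prove that theorem and its three companions without such an invariant. We first stop the run at a time that does not depend on any optimum. Only afterwards do we choose the size of interest and the set to compare against. The error term is then a constant, and one inequality serves the old optimum, the new optimum and every other set.

The ingredients have known origins. The probability of a greedy mutation is estimated as by \citet{FN}. The gap contraction is that of \citet{NWF}, in the form presented by \citet{KG}. Closest to our waiting argument is \citet{Cr}, who advances a counter when the best member of bounded size is mutated in one element of a fixed optimum, and obtains a faster guarantee that holds in expectation. We use such a counter with the greedy element. \citet{WN} also use the same greedy steps for several budgets, inside an induction on the ratio. Our contribution is to separate these ingredients completely, which removes the remaining machinery of the dynamic analysis.

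We first fix the notation and recall the algorithm. We then give the proofs, and close by comparing them with the earlier ones.

\section{Problem Formulation and Algorithm}

Throughout, $V$ has $n$ elements and $f:2^V\to\mathbb{R}_{\geq0}$. We write $X+v$ for $X\cup\{v\}$ and take $0^0=1$. The function $f$ is monotone if $f(X)\leq f(Y)$ whenever $X\subseteq Y$. The model and its parameters are those of \citet{DN21}.

\begin{definition}\label{def:sub}
We call $f$ submodular if $f(Y+v)-f(Y)\leq f(X+v)-f(X)$ whenever $X\subseteq Y$ and $v\notin Y$.
\end{definition}

\begin{definition}\label{def:gamma}
For monotone $f$ and $i,j\geq1$, the submodularity ratio $\gamma_{i,j}$ is the largest $\gamma\in[0,1]$ such that
\[\gamma\,[f(X\cup L)-f(X)]\leq\sum_{v\in L}[f(X+v)-f(X)]\]
for all disjoint $X,L$ with $|X|<i$ and $|L|\leq j$. We put $\gamma_{0,j}=\gamma_{1,j}$.
\end{definition}

This is the usual minimum of quotients, with $0/0$ read as $1$. It does not increase with $i$.

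\begin{definition}\label{def:eps}
For $j\geq1$, the monotonicity approximation term $\epsilon_j$ is the maximum of $f(X\setminus\{v\})-f(X)$ over all $v\in V$ and all $X$ with $|X|<j$.
\end{definition}

Thus $0\leq\epsilon_1\leq\epsilon_2\leq\cdots$, and an insertion that results in fewer than $j$ elements lowers $f$ by at most $\epsilon_j$.

\begin{definition}
Let $B_1,\dots,B_k$ partition $V$, and let $d_i\in\{1,\dots,|B_i|\}$ be thresholds. A set $X$ is feasible if $|X\cap B_i|\leq d_i$ for every $i$, and the task is to maximize $f$ over the feasible sets. In the dynamic problem, a change replaces the $d_i$ by thresholds $d_i^*$ from the same ranges.
\end{definition}

Let $d=\sum_id_i$, let $\bar d=\min_id_i\leq d/k$, and let $OPT$ be an optimal solution. Their counterparts after a change are $d^*$, $\bar d^*$ and $OPT^*$. We need only two properties of the constraints: sets of size at most $\bar d$ are feasible, and feasible sets have size at most $d$.

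\subsection{POMC algorithm}

Let $f_1(X)=f(X)$ if $X$ is feasible and $f_1(X)=-\infty$ otherwise. A set $Y$ dominates $X$ if $f_1(Y)\geq f_1(X)$ and $|Y|\leq|X|$, and does so strictly if one of the inequalities is strict. POMC is given in Algorithm~\ref{alg}. It is told of each change, and its run time is the number of iterations.

\begin{algorithm}[ht]
\caption{POMC with changing thresholds}\label{alg}
\begin{algorithmic}[1]
\STATE $P\gets\{\emptyset\}$
\LOOP
\STATE If the thresholds have changed, update $f_1$ and delete the members dominated by other members
\STATE Choose a parent from $P$ uniformly at random
\STATE Form the offspring $Y$ by flipping each element's membership independently with probability $1/n$
\STATE If no member strictly dominates $Y$, delete the members that $Y$ dominates and insert $Y$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The empty set always belongs to $P$ and strictly dominates every infeasible set. Hence line~3 deletes exactly the infeasible members, and line~6 admits none. No two members have the same size, so $|P|\leq d+1$ in line~4.

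We say that $P$ \emph{covers} $X$ if some $Y\in P$ has $|Y|\leq|X|$ and $f(Y)\geq f(X)$. Line~6 discards a set only in favor of one that dominates it. Therefore, while the thresholds are fixed, every member and every feasible offspring stays covered.

\section{Runtime Analysis}

Call a sequence of sets $X_s,\dots,X_\ell$ with $|X_j|\leq j$ a \emph{greedy sequence} if, for $s\leq j<\ell$,
\begin{equation}\label{eq:greedy}
f(X_{j+1})\geq f(X_j)\qquad\text{and}\qquad f(X_{j+1})\geq f(X_j+v)\quad\text{for all }v\in V.
\end{equation}
The sets need not be nested. The following lemma contains all the probability in this paper, and it holds for every $f$. As in \citet{DN21}, each time bound refers to a period without further changes.

\begin{lemma}\label{lem}
Suppose that $Z\in P$ and $|Z|\leq s\leq\bar d$. After at most $en(d+1)(\bar d-s)$ further iterations in expectation, $P$ covers all sets of a greedy sequence $X_s,\dots,X_{\bar d}$ with $f(X_s)\geq f(Z)$.
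\end{lemma}
\begin{proof}
Call the most valuable member of size at most $j$ the \emph{$j$-leader}. For $j=s,\dots,\bar d-1$ in turn, wait for an iteration whose parent $X$ is the current $j$-leader and whose offspring is $X+v$, where $v$ maximizes $f(X+v)$ over $V\setminus X$. Let $X_j$ be that parent, and let $X_{\bar d}$ be the $\bar d$-leader when all waits are over. Whatever the past, an iteration ends the current wait with probability at least
\[\frac1{d+1}\cdot\frac1n\Big(1-\frac1n\Big)^{n-1}\geq\frac1{en(d+1)},\]
so each wait has expected length at most $en(d+1)$.

Both $X_j$ and its offspring have size at most $j+1\leq\bar d$, so they are feasible and stay covered. Every later $(j+1)$-leader, in particular $X_{j+1}$, is therefore at least as valuable as both. This is \eqref{eq:greedy}. Likewise $f(X_s)\geq f(Z)$, since $Z$ stays covered.
\end{proof}

We can now prove the main theorem.

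\begin{theorem}\label{thm:sub}
Let $f$ be submodular. In expected time at most $en(d+1)\bar d=\mathcal O(d^2n/k)$, POMC reaches a population that has, for each $m\in\{0,\dots,\bar d\}$, a member $X$ with $|X|\leq m$ such that
\begin{equation}\label{eq:sub}
f(X)\geq\Big[1-\Big(1-\frac1r\Big)^m\Big]\big[f(O)-(m-1)\epsilon_{r+m}\big]
\end{equation}
simultaneously for all integers $r\geq1$ and all $O\subseteq V$ with $|O|\leq r$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem} with $s=0$ and $Z=\emptyset$, and write $a_j=f(X_j)$. Let $X$ be a member that covers $X_m$. The case $m=0$ is trivial, so let $m\geq1$. Given $r$ and $O$, put $T=f(O)-(m-1)\epsilon_{r+m}$ and $q=1-1/r$. For $j<m$,
\[T\;\leq\;f(O\cup X_j)\;\leq\;a_j+\sum_{v\in O\setminus X_j}[f(X_j+v)-a_j]\;\leq\;a_j+r(a_{j+1}-a_j).\]
The first inequality holds because $O\cup X_j$ arises from $O$ by at most $m-1$ insertions, each resulting in fewer than $r+m$ elements. The second follows by inserting the elements of $O\setminus X_j$ into $X_j$ one at a time and using Definition~\ref{def:sub}. The third is \eqref{eq:greedy}. Rearranging gives
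\begin{equation}\label{eq:gap}
T-a_{j+1}\leq q\,(T-a_j).
\end{equation}
Hence $T-a_m\leq q^m(T-a_0)\leq q^mT$, and $f(X)\geq a_m\geq(1-q^m)T$.
\end{proof}

The two choices $(O,r)=(OPT,d)$ and $(O,r)=(OPT^*,d^*)$ give Theorem~1 of \citet{DN21}, with the same $X$ in both bounds. Their assumption $\bar d^*\geq\bar d$ is not needed, and the new thresholds may even be chosen after inspecting the population. If $\bar d^*\leq\bar d$, the member for $m=\bar d^*$ survives the change and already meets the new bound. If $\bar d^*>\bar d$, we start the sequence at $s=\bar d$ and obtain their Theorem~2.\footnote{The exponent in their statement lacks its minus sign. We state the intended bound, which is the one their proof gives.}

\begin{theorem}\label{thm:sub2}
Let $f$ be submodular. Suppose that a change with $\bar d^*>\bar d$ occurs when some $Z\in P$ with $|Z|\leq\bar d$ satisfies \eqref{eq:sub} for $(m,O,r)=(\bar d,OPT^*,d^*)$. Then, in expected time at most $en(d^*+1)(\bar d^*-\bar d)$, POMC obtains a member $X$ with
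\[f(X)\geq\big(1-e^{-\bar d^*/d^*}\big)\big[f(OPT^*)-(\bar d^*-1)\epsilon_{d^*+\bar d^*}\big].\]
\end{theorem}
\begin{proof}
The set $Z$ survives the change, so Lemma~\ref{lem} applies to the new thresholds with $s=\bar d$. Define $a_j$, $T$ and $q$ as above for $(m,O,r)=(\bar d^*,OPT^*,d^*)$. Since $(s-1)\epsilon_{r+s}\leq(m-1)\epsilon_{r+m}$, we have $a_s\geq f(Z)\geq(1-q^s)T$. Applying \eqref{eq:gap} for $s\leq j<m$ gives $a_m\geq(1-q^m)T$. Take a member that covers $X_m$. The claim follows from $q^m\leq e^{-m/r}$ if $T\geq0$, and from $f\geq0$ otherwise.
\end{proof}

The same sequence handles monotone objectives. The next two results contain Theorems~3 and~4 of \citet{DN21}.

\begin{theorem}\label{thm:mon}
Let $f$ be monotone, and not necessarily submodular. Then Theorem~\ref{thm:sub} holds with \eqref{eq:sub} replaced by
\begin{equation}\label{eq:mon}
f(X)\geq\Big[1-\Big(1-\frac{\gamma_{m,r}}r\Big)^m\Big]f(O).
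\end{equation}
\end{theorem}
\begin{proof}
Take the sequence and the member $X$ as before. For $j<m$, monotonicity, Definition~\ref{def:gamma} with $L=O\setminus X_j$, and \eqref{eq:greedy} give
\[\gamma_{m,r}[f(O)-a_j]\leq\gamma_{m,r}[f(O\cup X_j)-a_j]\leq r(a_{j+1}-a_j).\]
This is \eqref{eq:gap} with $T=f(O)$ and $q=1-\gamma_{m,r}/r\in[0,1]$, so again $f(X)\geq a_m\geq(1-q^m)T$.
\end{proof}

\begin{theorem}\label{thm:mon2}
Let $f$ be monotone. Suppose that a change with $\bar d^*>\bar d$ occurs when some $Z\in P$ with $|Z|\leq\bar d$ satisfies \eqref{eq:mon} for $(m,O,r)=(\bar d,OPT^*,d^*)$. Then, in expected time at most $en(d^*+1)(\bar d^*-\bar d)$, POMC obtains a member $X$ with
\[f(X)\geq\big(1-e^{-\gamma_{\bar d^*,d^*}\bar d^*/d^*}\big)f(OPT^*).\]
\end{theorem}
\begin{proof}
Take the sequence and $s,m,O,r$ from the proof of Theorem~\ref{thm:sub2}, and put $T=f(O)$ and $q=1-\gamma_{m,r}/r$. Since $\gamma_{s,r}\geq\gamma_{m,r}$, we have $a_s\geq f(Z)\geq(1-q^s)T$. As just shown, \eqref{eq:gap} holds for $s\leq j<m$. Hence the covered set $X_m$ has value $a_m\geq(1-q^m)T\geq(1-e^{-\gamma_{m,r}m/r})T$.
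\end{proof}

The argument also tolerates changes during the waits. Suppose that the thresholds change arbitrarily often, while their minimum stays at least $\ell$ and their sum stays at most $N$. No change then deletes a member of size at most $\ell$, and $|P|\leq N+1$. The proof of Lemma~\ref{lem} applies with $\ell$ and $N$ in place of $\bar d$ and $d$. Thus the guarantees of Theorems~\ref{thm:sub} and~\ref{thm:mon} for all $m\leq\ell$ are reached in expected time at most $en(N+1)\ell$.

\section{Conclusions}

We have derived all four theorems of \citet{DN21} from one waiting-time lemma and the contraction \eqref{eq:gap}, using no outside result. Three parts of the earlier proof have become unnecessary.

The first is the invariant with moving error terms. For a single budget one can fix the target in advance, as \citet{Qian} do, but the resulting hitting time depends on that target. To serve all sizes together, \citet{DN21} update two targets at every size, while \citet{Roo} handle all budgets with a Chernoff bound and a union bound. The stopping time of Lemma~\ref{lem} is common to all targets, so each can be treated as a constant.

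The second is the imported lemma on greedy gains, together with its transfer to the new thresholds. That lemma relies on the dummy elements of zero gain assumed by \citet{DN20}. Without them it can fail: for the cut function of a single edge with $k=1$ and $d=2$, the only extension of a singleton has gain $-1$, whereas the lemma promises at least $-1/2$. In a greedy sequence the increments are non-negative because the parent stays covered, so the instance needs no modification.

The third is the separate drift argument for each theorem. The process is analyzed once, and the class of the objective matters only for the values of $T$ and $q$. Any further guarantee proved for greedy sequences therefore holds for POMC within the same expected time.

\end{document}
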